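# Equivalence classes of nonlinear additive noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models typically reveal their causal graph, but the known results for general nonlinear networks are sufficient conditions. They do not say which other models fit the data when those conditions fail. We determine the entire equivalence class, for any number of variables and without assuming faithfulness. The result covers all continuous mechanisms with Gaussian noise, and all smooth models with positive densities that avoid one explicit family of non-Gaussian edges. The non-Gaussian equations are always identifiable. All versions of the Gaussian equations are Cholesky factorizations of a single, state-dependent covariance matrix. For polynomial mechanisms and ReLU networks, this gives a necessary and sufficient condition that can be checked edge by edge. In general, however, identifiability is a global property: an equivalence class can encode the solutions of any Boolean circuit, and deciding identifiability is coNP-hard even for Gaussian noise and bounded in-degree.

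## 1 Introduction

Observational data determine a causal model at best up to the set of models that generate the same distribution. For methods based on conditional independence, this set is well understood. Markov equivalent graphs are linked by reversals of single edges [2], and they can be counted in polynomial time [3].

Hoyer et al. [1] showed that additive noise typically removes the ambiguity between two variables, much as non-Gaussianity does in linear models [4]. They expected the same principle to govern larger networks, and proposed to find all consistent models by testing every graph. Zhang and Hyvärinen [5] then listed the two-variable exceptions. Peters et al. [6] proved that a network is identifiable if *every* edge satisfies a two-variable condition under suitable conditioning.

When some edge fails this condition, one needs to know the equivalence class. It has been described for linear models with arbitrary noise [7]. The closest work to ours, by Rothenhäusler, Ernest and Bühlmann [8], describes it for Gaussian noise and mechanisms that are sums of univariate functions. Neither result allows causes to interact, as they may in the model of [1].

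In this paper we describe the equivalence class for general mechanisms, and find that interactions change the answer qualitatively. Section 2 defines the models and Section 3 gives the description. Section 4 treats the complexity of finding the equivalent models, and Section 5 presents two small examples.

## 2 Model definition

An *additive noise model* on $V=\{1,\dots,N\}$ consists of a directed acyclic graph (DAG) and equations

$$x_i:=f_i(\mathbf x_{\mathrm{pa}(i)})+n_i \tag{1}$$

with jointly independent noise variables. Throughout, the $f_i$ are continuous and the densities $p_{n_i}$ are continuous and strictly positive. We take $\mathrm{pa}(i)$ to be exactly the set of variables on which $f_i$ depends, and we ignore constants moved between $f_i$ and $n_i$. Two models are *equivalent* if they generate the same density $p$. A model is *identifiable* if it is equivalent to no other.

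An order of $V$ is *valid* for $p$ if it is compatible with the DAG of some model generating $p$. A valid order determines its model, since the density of $x_i$ given its predecessors is $p_{n_i}(x_i-f_i)$. In particular, distinct equivalent models have distinct DAGs. Our task is to find all valid orders.

We set aside the non-Gaussian exceptions found in [5]. Call $k\to j$ a *gamma edge* if both of the following hold:

- Up to an additive constant, $\log p_{n_j}(u)$ equals $bu-Ce^{\lambda u}$ or $bu-c\log(1+Ce^{\lambda u})$.
- For some value of the other parents and some $\lambda'$, the function $e^{\lambda f_j}$ is a nonconstant fractional linear function of $e^{\lambda' x_k}$.

A model is *regular* if all its noise variables are Gaussian, or if all its functions and densities are $C^\infty$ and it has no gamma edge. Only the generating model is assumed regular. Its competitors are arbitrary additive noise models.

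## 3 Identifiability

Two examples suggest the answer. Let $x_1,x_2,n_3$ be independent standard normal variables. If $x_3:=x_1+x_2^2+n_3$, then $(x_1,x_2,x_3-x_2^2)$ is a Gaussian vector, and every order that puts 2 before 3 is valid. The nonlinearity sits in a mean.

If instead $x_3:=x_1\cos x_2+n_3$, the nonlinearity sits in a covariance. Reversing $1\to3$ gives $x_3$ the conditional variance $1+\cos^2x_2$, so the result is no longer an additive noise model. In a larger network, however, further reversals may restore constant variances.

Our main theorem says that these two effects account for every equivalence. Write $\varphi_K$ for the centred Gaussian density with covariance $K$.

**Theorem 1** *Let $p$ be generated by a regular model, and let $\Gamma$ be the set of nodes with Gaussian noise. There are a vector $m(\mathbf x)$ and a positive definite matrix $K(\mathbf x)$, indexed by $\Gamma$, continuous in $\mathbf x$ and determined by $p$, such that*

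$$p(\mathbf x)=\varphi_{K(\mathbf x)}\big(\mathbf x_\Gamma-m(\mathbf x)\big)\prod_{j\notin\Gamma}p_{n_j}\big(x_j-f_j(\mathbf x_{\mathrm{pa}(j)})\big), \tag{2}$$

*and such that an order is valid if and only if:*

*(a) every $j\notin\Gamma$ comes after its parents, and every $j\in\Gamma$ comes after the variables on which $m_j$ depends;*

*(b) for all $j,l\in\Gamma$, possibly equal, the later of $j$ and $l$ comes after the variables on which $K_{jl}$ depends;*

*(c) the leading principal minors of $K(\mathbf x)$, taken in this order, are constant.*

*In the model of a valid order, the equations of the nodes outside $\Gamma$ are unchanged. If $j\in\Gamma$ and $P$ is its set of predecessors in $\Gamma$, its equation is*

$$x_j:=m_j+K_{jP}K_{PP}^{-1}(\mathbf x_P-m_P)+\tilde n_j,\qquad \tilde n_j\sim\mathcal N\big(0,\;K_{jj}-K_{jP}K_{PP}^{-1}K_{Pj}\big). \tag{3}$$

*Conversely, take any continuous ingredients in (2) for which some order satisfies (a) and (b). Then (2) is a probability density, and every order satisfying (a)–(c) is valid for it.*

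For a single order, a representation (2) with diagonal $K$ is immediate. The content of the theorem is that *one* pair $(m,K)$ serves *all* equivalent models. Thus nonlinear equivalence is linear–Gaussian equivalence, applied at each point $\mathbf x$. For $N=2$, validity of both orders forces $m$ and $K$ to be constant, which recovers Corollary 1 of [1].

**Corollary 1** *In a regular model, every node with non-Gaussian noise has the same parents, mechanism and noise in all equivalent models. If the model is not identifiable, it has an edge $k\to j$ such that:*

*(i) $k,j\in\Gamma$;*

*(ii) the edge is the only directed path from $k$ to $j$;*

*(iii) $f_j=c\,x_k+h$, where the functions $c$ and $h$ do not depend on $x_k$ and $c$ is bounded.*

Call such an edge *reversible* if $c$ is constant. With $s_k,s_j$ the noise variances and $\gamma=cs_k/(c^2s_k+s_j)$, the usual Gaussian arc reversal [9] then gives an equivalent model:

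$$\begin{aligned}x_j&:=cf_k+h+\tilde n_j, & \tilde n_j&=cn_k+n_j,\\ x_k&:=f_k+\gamma(x_j-cf_k-h)+\tilde n_k,\quad & \tilde n_k&=n_k-\gamma\tilde n_j.\end{aligned} \tag{4}$$

For many function classes, nothing else can happen. Let $\mathcal F$ be a vector space of continuous functions that contains the affine ones. Call $\mathcal F$ *tame* if $c$ is constant whenever a member of $\mathcal F$ has the form (iii). The following spaces are tame:

- polynomials, because a bounded polynomial is constant;
- continuous piecewise affine functions with finitely many pieces, such as ReLU networks, because $c$ is then continuous and takes finitely many values;
- sums of univariate functions;
- sums of an affine function and a bounded function.

**Corollary 2** *Suppose that in a regular model the mechanisms $f_j$, $j\in\Gamma$, lie in a tame space. Then the equivalent models are exactly those obtained by successive reversals (4). In particular, the model is identifiable if and only if it has no reversible edge. Moreover, an order is valid if and only if it satisfies (a), so the valid orders are the linear extensions of a partial order.*

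For Gaussian noise and sums of univariate functions, a description of this kind is due to [8]. The proofs are in the appendices.

## 4 Model estimation

We consider estimation with the exact density available. The proof of Theorem 1 is constructive. Call a variable removable if its conditional distribution given the remaining variables has additive noise, or is Gaussian with variance bounded away from zero. For each pair $j,l$, marginalize removable variables other than $j,l$ until none is left. The result does not depend on the choices made, and the entries of $m$ and $K$ are read off from these marginals (Appendix A.3). This takes polynomially many queries about conditional distributions.

It remains to find an order satisfying (a)–(c). Under the hypotheses of [6, 10], a valid order can be found greedily. In general this step is intractable.

**Theorem 2** *From a Boolean circuit $C$ of NAND gates one can compute, in polynomial time, a formula for a density $p_C$ on $O(|C|)$ variables whose additive noise models are in bijection with the inputs accepted by $C$. The model is computable from the input, and the input from the DAG, in polynomial time. Inputs that differ in $r$ bits give DAGs that differ in at least $r$ edges.*

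*All these models have Gaussian noise and bounded in-degree. Their mechanisms are polynomials in $x_i,\sin x_i,\cos x_i$, and all coefficients and variances are rational. Consequently:*

1. *Deciding whether a given model of this kind is identifiable is coNP-hard, and counting its equivalent models is #P-hard.*
2. *Unless NP = RP, no polynomial-time algorithm recovers the DAG from the formula for the density, even under the promise that the model is identifiable.*
3. *No family of moves that each change a bounded number of edges connects all equivalent models.*

Hardness is known for finding small Bayesian networks in the large-sample limit [11]. Theorem 2 involves no sparsity objective: it is hard to find any additive noise model that fits.

## 5 Examples

In both examples $x_0$ is standard normal and $x_j=\sin x_0+\varepsilon_j$ for $j=1,2,3$, where $\varepsilon$ given $x_0$ is $\mathcal N(0,\Sigma(x_0))$. By Lemma 4 in Appendix D, an order is valid exactly when it starts with 0 and the leading principal minors of $\Sigma$ are constant.

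**A false sink in an identifiable model.** Let $\varepsilon_2=\varepsilon_1\cos x_0+n_2$ and $\varepsilon_3=\varepsilon_1\sin x_0+n_3$, with $\varepsilon_1,n_2,n_3$ independent standard normal. The valid orders are $(0,1,2,3)$ and $(0,1,3,2)$. They give the same model, so the model is identifiable.

Yet $x_1$ given all other variables is Gaussian with constant variance $1/2$. Its regression residual is therefore independent of those variables, and a greedy search based on this test may take $x_1$ for a sink. The example also shows that the condition in Corollary 1 does not imply non-identifiability.

**Two models with nothing between them.** Let

$$\Sigma=\begin{pmatrix}1&a&\rho\\ a&1+a^2&a\\ \rho&a&1\end{pmatrix},\qquad a=\cos x_0,\qquad \rho=1-\frac1{2+\sqrt2\sin x_0}.$$

The minors on $\{1\},\{3\},\{1,2\},\{2,3\}$ equal 1, and $\det\Sigma=1-\rho^2-a^2(1-\rho)^2=1/2$. The minors on $\{2\}$ and $\{1,3\}$ are not constant. Hence the only valid orders are $(0,1,2,3)$ and $(0,3,2,1)$. By (3), both DAGs are complete, so they are Markov equivalent. Three edges can be reversed together, although none can be reversed alone.

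## 6 Conclusions

We have determined all additive noise models equivalent to a regular one. For several common function classes, identifiability is decided edge by edge, as the two-variable theory suggests. For general interactions it is a global and computationally hard property.

Models with gamma edges remain open. Some exclusion is necessary for Theorem 1, since non-Gaussian equations can change already in the two-variable examples of [5]. Our hardness result is a worst-case statement and does not conflict with generic identifiability.

## A Proof of Theorem 1

A conditional density of $y$ given $\mathbf z$ has *type L* if it equals $e^{\nu(y-f(\mathbf z))}$ with $\nu$ and $f$ continuous. It has *type G* if it is Gaussian with variance bounded away from zero.

### A.1 Two variables

Without the bound on the variance there are non-Gaussian densities with Gaussian conditionals [12], so the bound matters in part (i) below. Part (ii) is essentially the classification of [5]. We include a proof that needs no assumption on the zeros of derivatives.

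**Lemma 1** *Let $q(x,y)$ be a continuous positive density, each of whose two conditionals has type G or L.*

*(i) If one of them has type G, then $q$ is a product or is Gaussian.*

*(ii) If $q$ is $C^\infty$ and $q(y\mid x)=e^{\nu(y-f(x))}$, then $q$ is a product, or $q$ is Gaussian, or $x\to y$ is a gamma edge.*

*Proof.* (i) If both conditionals have type G, then $\log q$ is a polynomial of degree at most two in each variable. The two conditional precisions are bounded polynomials, hence constant. So $\log q$ is quadratic and $q$ is Gaussian.

Otherwise we may assume

$$\log q=\nu(y-f(x))+\xi(x)=-\tfrac12\theta(y)x^2+\beta(y)x+\eta(y) \tag{5}$$

with $\theta$ bounded. If $f$ is constant, $q$ is a product. Suppose it is not.

For $s$ in the range of $f$, the translates $\nu(\cdot-s)$ lie in the finite-dimensional space spanned by $1,\theta,\beta,\eta$. Averaging over $s$ with smooth weights gives smooth elements of this space that converge to a translate of $\nu$. The smooth elements form a closed subspace, so $\nu$ is smooth. By (5), so are $\theta,\beta,\eta$.

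Integrability implies $\nu''\not\equiv0$. Since $\nu'(y-f(x))$ is smooth in $x$ for every $y$, the implicit function theorem shows that $f$ is smooth. The mixed derivative of (5) gives

$$f'(x)\,\nu''(y-f(x))=\theta'(y)\,x-\beta'(y). \tag{6}$$

Take an open interval $I$ on which $f'\ne0$. By (6), the span $E$ of the functions $\nu''(\cdot-s)$, $s\in f(I)$, equals the span of $\theta'$ and $\beta'$. It is closed under differentiation. Hence it is the solution space of a linear differential equation with constant coefficients, of order one or two.

If $\theta'\not\equiv0$, then $\theta$ is a bounded nonconstant exponential polynomial, so $E$ consists of sinusoids. Then $\nu$ is linear plus periodic, contradicting integrability. Thus $\theta'\equiv0$, $\dim E=1$ and $\nu''(u)=Ce^{\lambda u}$.

By (6), $f'e^{-\lambda f}$ is a nonzero constant. If $\lambda\neq0$, then $e^{-\lambda f}$ is a positive nonconstant affine function on $\mathbb R$, which is impossible. So $\nu$ is quadratic and $f$ is affine. By (5), $\xi$ is quadratic too, and $q$ is Gaussian.

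(ii) By (i), we may assume

$$\log q=\nu(u)+\xi(x)=\mu(v)+\eta(y),\qquad u=y-f(x),\quad v=x-g(y),$$

with $f,g$ nonconstant and neither $\nu$ nor $\mu$ quadratic. The functions $\nu,\mu$ are smooth because $q$ is, and $f,g$ are smooth by the implicit function theorem. Put

$$\Omega=\partial_x\partial_y\log q=-f'(x)\nu''(u)=-g'(y)\mu''(v).$$

Where $\Omega\neq0$, computing $\Omega^{-1}\partial_x\partial_y\log|\Omega|$ in two ways gives

$$\frac{(\log|\nu''|)''}{\nu''}(u)=\frac{(\log|\mu''|)''}{\mu''}(v). \tag{7}$$

Fix $u_0$ with $\nu''(u_0)\ne0$. We claim that some $x$ has $f'(x)\ne0$ and $f'(x)g'(f(x)+u_0)\neq1$. Otherwise this continuous product takes only the values 0 and 1, and so equals 1 everywhere. Then $g(f(x)+u_0)=x-v_0$ for a constant $v_0$. Since $g$ is bounded on bounded sets, $f$ is a homeomorphism of $\mathbb R$, and $g$ is its inverse up to shifts.

The event $\{u>u_0\}$ then equals $\{v<v_0\}$ or $\{v>v_0\}$. It is therefore independent of $x$, and also independent of $y$. Conditioning on it gives $\mathbb E\arctan y>\mathbb E\arctan(f(x)+u_0)$. Conditioning on its complement gives the opposite inequality. This contradiction proves the claim.

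Near the point supplied by the claim, $\Omega\ne0$ and $(u,v)$ are local coordinates. So the left side of (7) is constant near $u_0$. On a maximal interval where $\nu''\ne0$, the function $w=\log|\nu''|$ therefore satisfies $w''=\text{const}\cdot e^w$, and hence $w'''=w'w''$.

It follows that $\Phi=e^{-w/2}$ has constant ratio $\Phi''/\Phi=w'^2/4-w''/2$. Such a function cannot blow up at a finite endpoint, so the interval is $\mathbb R$. Being positive and nonconstant, $\Phi$ is an exponential or a shifted and scaled hyperbolic cosine. Integrability forces $\nu''=-\Phi^{-2}$. Thus, up to a constant,

$$\nu(u)=bu-Ce^{\lambda u}\qquad\text{or}\qquad \nu(u)=bu-c\log(1+Ce^{\lambda u}).$$

The left side of (7) is $0$ or $2/c$, respectively. By symmetry and (7), $\mu$ has the same form and the same $c$, with parameters $b',C',\lambda'$.

In the first case, subtracting $\log q$ at two values of $y$ shows that $e^{-\lambda f(x)}$ is affine in $e^{\lambda'x}$. In the second, $(qe^{-b'x-by})^{-1/c}$ is affine in each of $e^{\lambda'x}$ and $e^{\lambda y}$. The ratio of its two coefficients as a function of $e^{\lambda y}$ is $Ce^{-\lambda f(x)}$. In both cases $x\to y$ is a gamma edge. $\square$

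### A.2 Good orders

We enlarge the set of valid orders by letting Gaussian variances vary. Call an order *good* if $p$ factorizes along it as follows:

- For $j\in\Gamma$, the conditional of $x_j$ given its predecessors has type G.
- For $j\notin\Gamma$, the parents of $j$ in the generating model precede $j$, and the conditional is $p_{n_j}(x_j-f_j)$.

The means and variances are required to be continuous, and $C^\infty$ if $\Gamma\ne V$. Any order compatible with the generating DAG is good. When $\Gamma=V$, this subsection uses only the existence of one good order.

A set is *closed* if it is an initial segment of a good order. A *sink* of a closed set $A$ is an element that comes last in $A$ in some good order with initial segment $A$. We write $p_A$ for the marginal density.

**Lemma 2** *Let $A$ be an initial segment of a good order, and let $k\in A$. Suppose the conditional of $x_k$ given $\mathbf x_{A\setminus k}$ has type G or L. Then moving $k$ to any later position within $A$ gives a good order.*

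*Proof.* We use induction on $|A|$. We may assume that the last element $j$ of $A$ is not $k$. Put $B=A\setminus\{j,k\}$.

For each $\mathbf x_B$, the slice $p(x_k,x_j\mid\mathbf x_B)$ is a product or is Gaussian. This follows from Lemma 1(i) if $j\in\Gamma$, and from Lemma 1(ii) and regularity if $j\notin\Gamma$.

*Case 1: every slice is a product.* The conditional of $x_k$ given $\mathbf x_B$ equals its conditional given $\mathbf x_{A\setminus k}$. By induction, $k$ can be moved to any later position before $j$. Exchanging $k$ and $j$ then changes no conditional. If $j\notin\Gamma$, then $f_j$ does not depend on $x_k$, so $j$ still follows its parents. The new order is good.

*Case 2: some slice is Gaussian and is not a product.* A conditional of type L that is Gaussian for one value of the conditioning variables has type G. Hence $j\in\Gamma$, both conditionals have type G, and every slice is Gaussian. The parameters of the slices inherit the continuity or smoothness of $p_A$.

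In a bivariate Gaussian, each marginal variance is at least the corresponding conditional variance. So the conditionals of $x_k$ and of $x_j$ given $\mathbf x_B$ have type G. By induction, $k$ can be moved to any later position before $j$. Immediately before $j$ its conditional is Gaussian, so $k\in\Gamma$. After the exchange of $k$ and $j$, both conditionals have type G, and the order is good. $\square$

Parts (b) and (c) of the next lemma say that the closed sets form a convex geometry in the sense of [13].

**Lemma 3**

*(a) Let $\sigma$ be good, let $\tau$ be good or valid, and let $B$ be an initial segment of $\tau$. The order that lists $B$ as in $\sigma$ and then continues as $\tau$ is good. It is reached from $\sigma$ by adjacent transpositions through good orders. In particular, every valid order is good.*

*(b) The intersection of two closed sets is closed.*

*(c) If $B\subsetneq A$ are closed, then $A$ has a sink outside $B$.*

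*(d) Let $S$ be the set of sinks of a closed set $A$. Then $A\setminus T$ is closed for all $T\subseteq S$. If $S\subseteq\Gamma$, then $\mathbf x_S$ given $\mathbf x_{A\setminus S}$ is Gaussian.*

*Proof.* (a) Take the elements outside $B$ in decreasing $\tau$-order. Each has a conditional of type G or L given its $\tau$-predecessors, so Lemma 2 moves it to its final position, one step at a time. The last statement is the case $B=\emptyset$.

(b) Let $A$ and $B$ be initial segments of good orders $\sigma$ and $\tau$. Then $A\cap B$ is an initial segment of the order constructed in (a).

(c) By (a), there is a good order with both $B$ and $A$ as initial segments. Take the last element of $A$ in this order.

(d) Let $k\ne l$ be sinks. Apply Lemma 2 to $k$ in a good order in which $l$ comes last in $A$. This shows that $l$ is a sink of the closed set $A\setminus k$, and the first statement follows by induction.

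Now let $S\subseteq\Gamma$ and fix $\mathbf x_{A\setminus S}$. The function $\log p_A$ is quadratic in each coordinate of $\mathbf x_S$, hence a polynomial in $\mathbf x_S$. The diagonal entries of its Hessian are bounded. By Lemma 1(i), every $2\times2$ principal submatrix of the Hessian is negative definite, so the other entries are bounded too. The Hessian is therefore constant in $\mathbf x_S$. $\square$

### A.3 Construction of $m$ and $K$

Let $\mathrm{cl}(T)$ be the smallest closed set containing $T$. By Lemma 3(c), it is reached from $V$ by repeatedly removing any sink outside $T$. Similarly, if $A$ is closed with set of sinks $S$, and $T\subseteq A$, then

$$\mathrm{cl}(T)=A\iff S\subseteq T. \tag{8}$$

We fill in $K$ from partial covariances, as in the vine construction [14], by induction over the closed sets. The entries $m_j,K_{jj}$ are defined at the set $\mathrm{cl}\{j\}$, and $K_{jl}$ at the set $\mathrm{cl}\{j,l\}$. We maintain two statements:

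- $m_j$ depends only on the variables in $\mathrm{cl}\{j\}\setminus j$, and $K_{jl}$ only on those in $\mathrm{cl}\{j,l\}\setminus\{j,l\}$, including when $j=l$.
- For closed $A$, the submatrix of $K$ on $A\cap\Gamma$ is positive definite, and $p_A$ is given by (2) with all indices restricted to $A$.

The empty set is trivial. Let $A\neq\emptyset$ be closed, with set of sinks $S$, and assume both statements for smaller closed sets. The new entries are identified by (8).

*Case 1: $S$ contains some $j\notin\Gamma$.* There is no new entry, and $p_A=p_{A\setminus j}\,p_{n_j}(x_j-f_j)$ has the required form.

*Case 2: $S=\{j\}\subseteq\Gamma$.* Let $m_j$ and $K_{jj}$ be the mean and variance of $x_j$ given $\mathbf x_{A\setminus j}$. Set $K_{jl}=0$ for all other $l\in A\cap\Gamma$. Both statements follow.

*Case 3: $S\subseteq\Gamma$ and $|S|\ge2$.* Put $B=A\setminus S$ and $P=B\cap\Gamma$. For every $T\subseteq S$, the set $B\cup T$ is closed by Lemma 3(d). Hence all entries already defined with indices in $A$ depend only on $\mathbf x_B$. For $T\subsetneq S$, the induction hypothesis therefore gives

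$$\mathbf x_T\mid\mathbf x_B\ \sim\ \mathcal N\big(m_T+K_{TP}K_{PP}^{-1}(\mathbf x_P-m_P),\ \ K_{TT}-K_{TP}K_{PP}^{-1}K_{PT}\big). \tag{9}$$

By Lemma 3(d), $\mathbf x_S$ given $\mathbf x_B$ is Gaussian. If $S=\{j,l\}$, the only new entry is $K_{jl}$. We define it by

$$K_{jl}=\mathrm{Cov}(x_j,x_l\mid\mathbf x_B)+K_{jP}K_{PP}^{-1}K_{Pl}.$$

This depends only on $\mathbf x_B$ and makes (9) true for $T=S$.

If $|S|\ge3$, there is no new entry. Here (9) holds for $T=S$ because a Gaussian distribution is determined by its two-dimensional marginals.

In either case the Schur complement in (9) is positive definite for $T=S$, and hence so is the submatrix of $K$ on $A\cap\Gamma$. Multiplying the density (9) by $p_B$ gives the formula for $p_A$.

Taking $A=V$ proves (2).

### A.4 The valid orders

Consider any expression (2) and any order satisfying conditions (a) and (b) of the theorem. At each fixed $\mathbf x$, factor $\varphi_K$ into successive one-dimensional Gaussian densities. The factor for $j$ has the mean and variance displayed in (3). By (a) and (b), these depend only on predecessors of $j$.

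Integrating out the variables from last to first shows that (2) is a probability density and that its factors are its conditionals. The variances are ratios of consecutive leading principal minors. Such an order is therefore valid exactly when (c) holds, and its model is then the one stated. This proves the converse part of the theorem and the sufficiency of (a)–(c).

Now let an order be valid for the given $p$. It is good by Lemma 3(a), so each $j\notin\Gamma$ follows its parents. For $j,l\in\Gamma$, the initial segment ending with the later of the two is closed, and so contains $\mathrm{cl}\{j,l\}$. The first statement maintained in A.3 now gives (a) and (b). Condition (c) follows from the previous paragraph.

Finally, all models generating $p$ share $\Gamma$ and the non-Gaussian equations. The construction of $(m,K)$ therefore depends only on $p$. $\square$

## B Proof of Corollary 1

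The first statement is contained in Theorem 1. For the second, use Lemma 3(a) to join an order of the generating model to an order of a different model by adjacent transpositions through good orders.

Consider the first transposition that changes a conditional, say from $(k,j)$ to $(j,k)$ after an initial segment $B$. The order before this step is still compatible with the generating DAG, and we are in Case 2 of the proof of Lemma 2. So $k\to j$ is an edge and (i) holds. Adjacency in the order gives (ii).

All slices are Gaussian, so $f_j=c(\mathbf x_B)x_k+h(\mathbf x_B)$. The precision of $x_k$ given $(\mathbf x_B,x_j)$ is $1/s_k+c^2/s_j$. It is bounded because the new order is good. This gives (iii). $\square$

## C Proof of Corollary 2

Join an order of the generating model to any good order, as in Lemma 3(a). Suppose the current order is valid and its Gaussian mechanisms lie in the tame space $\mathcal F$.

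By the argument of Appendix B, the next transposition either leaves the model unchanged or acts on an edge satisfying (i)–(iii). In the latter case $c$ is constant by tameness, so the step is the reversal (4). The new order is valid and its Gaussian mechanisms again lie in $\mathcal F$. By induction, every good order is valid, and every equivalent model is reached by reversals.

Conversely, by (ii), the endpoints of a reversible edge are adjacent in some compatible order. Hence (4) defines an acyclic equivalent model. It contains the edge $j\to k$ because $\gamma\ne0$, so it differs from the original.

For the last statement, (4) shows that the Gaussian noise variables of every equivalent model are fixed affine functions of the original Gaussian noise. By Case 2 of A.3, $\varepsilon_j=x_j-m_j$ is one of these variables. So $\varepsilon$ is a centred Gaussian vector with a constant covariance $K'$, independent of the non-Gaussian noise.

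In a valid order, the map from $\mathbf x$ to $(\varepsilon,\mathbf n_{V\setminus\Gamma})$ shifts each coordinate by a function of earlier ones, and so preserves Lebesgue measure. Thus $K'$ is nonsingular and (2) holds with $K'$ in place of $K$. Conditions (b) and (c) hold automatically for $K'$, so every order satisfying (a) is valid by the converse part of Theorem 1. Necessity of (a) is also part of Theorem 1. $\square$

## D Proof of Theorem 2

We first show how to prescribe both precedence constraints and a covariance matrix.

**Lemma 4** *Let $D$ be a DAG on $\{0,\dots,N\}$ in which $0$ is a parent of every other node. Let $\Sigma(x_0)$ be a continuous, $2\pi$-periodic, positive definite $N\times N$ matrix. Let $x_0$ be standard normal, let $\varepsilon\mid x_0\sim\mathcal N(0,\Sigma(x_0))$, and put*

$$x_j=\sum_{i\to j\text{ in }D}\sin x_i+\varepsilon_j,\qquad j\ge1.$$

*An order is valid if and only if it is compatible with $D$ and the leading principal minors of $\Sigma$, taken in this order, are constant.*

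*Proof.* The density has the form (2), with all nodes in $\Gamma$ and $K=\mathrm{diag}(1,\Sigma)$. Orders compatible with $D$ satisfy (a) and (b). By A.4, they are valid exactly when the minors are constant. They are all good, since their conditional variances are positive, continuous and periodic functions of $x_0$.

Now take any valid order. It is good by Lemma 3(a). We show by downward induction that each of its initial segments $A$ contains the $D$-parents of its members. Suppose $A$ has this property, and let $k$ be its last element. Then $p_A$ is (2) restricted to $A$, and $\log p_A$ is quadratic in $x_k$. We must show that $k$ has no $D$-child in $A$.

Suppose $k\ne0$ has such a child. As a function of $x_k$, $\log p_A$ is a quadratic polynomial in $(x_k,\sin x_k)$. The coefficient of $\sin^2x_k$ is nonzero by positive definiteness. So $\log p_A$ is not quadratic in $x_k$, a contradiction.

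Suppose $k=0$ and $A\ne\{0\}$. Then $\log p_A+x_0^2/2$ is both periodic and polynomial in $x_0$, so $x_0$ is independent of $\mathbf x_{A\setminus0}$. But $A$ contains a node $j$ whose only $D$-parent is $0$, and $\mathbb E[x_j\mid x_0]=\sin x_0$. This is again a contradiction. $\square$

**A switch with $d$ positions.** Let $d\in\{2,4\}$, and let $H$ be a $d\times d$ matrix with entries $\pm1$ and $HH^\top=dI$. Take independent centred Gaussian variables $a_1,\dots,a_d$, $e_1,\dots,e_d$, $z_0$ and $z_{d+1}$. The $a_i$ and $e_i$ have variance 1, while

$$\mathrm{Var}\,z_0=2d-1,\qquad \mathrm{Var}\,z_{d+1}=\frac{2d^2}{d+1}.$$

Put $y=a+e$ and $(z_1,\dots,z_d)^\top=Hy$. For $i\in\{0,d\}$ let

$$t_i=z_i\cos x_0+z_{i+1}\sin x_0,\qquad t_{i+1}=-z_i\sin x_0+z_{i+1}\cos x_0,$$

and let $t_i=z_i$ for the remaining indices. The switch contributes to $\varepsilon$ the *selectors* $a_1,\dots,a_d$ and the *chain* $t_0,\dots,t_{d+1}$. The edges $t_0\to\dots\to t_{d+1}$ are placed in $D$.

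We determine when the leading minors of the switch are constant. A minor whose index set splits neither rotated pair is constant, because rotations have determinant one.

Given $r$ selectors, the $y_i$ are independent, $r$ of them with variance 1 and the others with variance 2. Hence $z_1$ has conditional variance $2d-r$. Given also $z_0,\dots,z_{d-1}$, the variable $z_d$ has conditional variance $2d^2/(d+r)$, as follows from $H^{-1}=H^\top/d$.

Consider an initial segment containing $r$ selectors. If its part of the chain ends at $t_0$, or at $t_d$, then its minor is a constant multiple of

$$(2d-1)\cos^2x_0+(2d-r)\sin^2x_0\qquad\text{or}\qquad \frac{2d^2}{d+r}\cos^2x_0+\frac{2d^2}{d+1}\sin^2x_0,$$

respectively. Each expression is constant exactly when $r=1$. Thus all leading minors are constant if and only if *exactly one selector precedes the chain and all the others follow it*. We call that selector *chosen*.

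The regressions within the switch depend only on which selector is chosen. Indeed, the chain and $x_0$ determine $y$. So a later selector $a_i$ has conditional law $\mathcal N(y_i/2,1/2)$, whichever other selectors precede it.

Each rotated pair has a scalar conditional covariance matrix given what precedes it, so its second member has regression coefficient zero on its first. It follows that all regression coefficients are polynomials in $\sin x_0,\cos x_0$ with rational coefficients, and all residual variances are rational.

**The circuit.** For each wire, including the inputs, take a switch with $d=2$ whose selectors stand for the two values of that wire. For each gate, take a switch with $d=4$ whose selectors stand for the four rows of its truth table. The switches are independent given $x_0$, so $\Sigma$ is block diagonal.

Besides the edges from node 0, place the following edges in $D$:

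- an edge to each row selector from each wire value asserted by that row;
- edges joining all chains into one long chain, with every gate chain before every wire chain;
- an edge from the selector "output wire $=1$" to the first node of the long chain.

Let $p_C$ be the resulting density from Lemma 4.

In a valid order, the chosen row of a gate precedes that gate's chain. The wire values it asserts therefore precede all wire chains, so they are chosen values. Likewise, the chosen output value is 1. The choices thus describe an accepting computation, and they are determined by its input.

Conversely, given an accepted input, list node 0, the true wire values, the matching rows, the long chain, the false wire values and the remaining rows, in that sequence. By Lemma 4, this order is valid.

By (3) and block diagonality, the model depends only on the choices. Each mechanism involves only the nodes of one switch and their $D$-parents. It therefore has bounded in-degree and the stated algebraic form, and it is computable in polynomial time.

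In each switch, the chosen selector is a parent of $t_0$, with coefficient $\pm\sin x_0$. No other selector of that switch is a parent of $t_0$. So the input can be read from the DAG, and each changed input bit changes a different edge. This proves the bijection and its stated properties.

**Consequences.** Given a circuit $C'$, add one input bit. Let $C$ accept the all-zero input, and also those inputs whose new bit is 1 and whose other bits satisfy $C'$. The model of the all-zero input can be written down in polynomial time. The number of other models equivalent to it is the number of satisfying inputs of $C'$. This proves statement 1.

An algorithm as in statement 2 would find the satisfying input of any uniquely satisfiable circuit in polynomial time. By the theorem of Valiant and Vazirani [15], this implies NP = RP.

For statement 3, take a circuit with $r$ inputs that accepts only the all-zero and all-one strings. Its density has exactly two models, and their DAGs differ in at least $r$ edges. $\square$
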